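# Multilevel mini-batch kernel $k$-means

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine, up to logarithmic factors, how many kernel evaluations are needed to solve kernel $k$-means to within an additive error $\epsilon$ of the global optimum. The answer is $\widetilde\Theta\big(k^2\gamma^2(\mathrm{OPT}+\epsilon)/\epsilon^2\big)$, where $\gamma$ bounds the norm of the points in feature space. It depends on neither the size of the dataset nor its dimension. For normalized kernels the worst case is $\widetilde\Theta(k^2/\epsilon^2)$. The best bound implied by earlier work is $\widetilde O(k^2/\epsilon^3)$, and a known lower bound blocks the natural way of improving it. Our algorithm avoids this barrier by pairing large batches with coarse centers and small batches with precise ones. In particular, the optimal statistical rate on $n$ samples can be reached, up to logarithms, with $\widetilde O(nk)$ kernel evaluations instead of $\widetilde O(n\sqrt{nk})$. We also show that cost $(1+\eta)\mathrm{OPT}+\epsilon$ takes $\widetilde\Theta(k^2\gamma^2/(\eta\epsilon))$ evaluations. Finally, we give a polynomial time algorithm with cost $3.7\,\mathrm{OPT}+\epsilon$ whose $\widetilde O(k^2\gamma^2/\epsilon)$ evaluations are nearly optimal for every finite approximation ratio.

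## 1 Introduction

Kernel $k$-means can find clusters that ordinary $k$-means misses, but it works with an $n\times n$ kernel matrix. Mini-batches, Nyström approximations and coresets all aim to read only a small part of this matrix. We ask how small that part can be.

**Problem statement.** The input is a dataset $X=(x_i)_{i=1}^n$, an integer $k\ge2$, and an oracle for a kernel $K(x,y)=\langle\phi(x),\phi(y)\rangle$. Here $\phi$ maps into a Hilbert space $\mathcal H$, and $\|\phi(x)\|\le\gamma$ for a known $\gamma$. The cost of a tuple $\mathcal C$ of $k$ centers is
$$f_X(\mathcal C)=\frac1n\sum_{x\in X}\min_{c\in\mathcal C}\|\phi(x)-c\|^2,$$
and $\mathrm{OPT}\le\gamma^2$ is its minimum over $\mathcal H^k$. An algorithm must output its centers as convex combinations of the points $\phi(x)$. We count its calls to the oracle.

**Mini-batch kernel $k$-means.** Jourdan and Schwartzman (2024) introduced a mini-batch version of Lloyd's algorithm in feature space, in which every center is truncated to a small number of points. For $\gamma=1$ their algorithm stops within $\widetilde O(k/\epsilon^5)$ time. Their $\epsilon$ is a threshold on the progress of one iteration, and does not bound the distance to the optimum. Their $O(\log k)$ approximation ratio comes from the $k$-means++ initialization, which uses $\Theta(nk)$ evaluations.

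**The limit of a single batch.** Let $\gamma=1$. A batch of $b=\widetilde O(k/\epsilon^2)$ points preserves all costs up to $\epsilon$, and the centers can be restricted to the span of $\widetilde O(k/\epsilon)$ *landmark* points. This gives cost $\mathrm{OPT}+\epsilon$ with $\widetilde O(k^2/\epsilon^3)$ evaluations.

Both steps appear tight. A batch of size $\Omega(k/\epsilon^2)$ is statistically necessary (Bartlett et al., 1998). Finding a $(1+\epsilon)$-approximate partition of $b$ points takes $\Omega(bk/\epsilon)$ evaluations (Fernandez et al., 2019).

**Multilevel batches.** Our algorithm never computes a precise partition of a large batch. It writes the cost of a solution as the cost of a coarse version plus a sequence of corrections. Each correction doubles the number of landmarks, and is estimated on a batch half as large as the previous one. All levels therefore use about the same number of evaluations. The main work is to show that such small batches suffice for exponentially many candidate solutions at once.

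Throughout, $\widetilde O$ in our bounds hides only factors polylogarithmic in $k\gamma^2/\epsilon$.

**Theorem 1.** *Let $0<\epsilon\le\gamma^2$ and $0<\eta\le1$. Each of the following can be achieved with probability at least $9/10$.*

1. *Cost at most $\mathrm{OPT}+\epsilon$, using $\widetilde O\big(k^2\gamma^2(\mathrm{OPT}+\epsilon)/\epsilon^2\big)$ evaluations. The algorithm need not know $\mathrm{OPT}$.*
2. *Cost at most $(1+\eta)\mathrm{OPT}+\epsilon$, using $\widetilde O\big(k^2\gamma^2/(\eta\epsilon)\big)$ evaluations.*
3. *Cost at most $(\alpha+\eta)\mathrm{OPT}+\epsilon$, using $\widetilde O\big(k^2\gamma^2/(\eta^2\epsilon)\big)$ evaluations and $\mathrm{poly}(k\gamma^2/\epsilon)$ time. Here $\alpha$ is any constant ratio achievable in polynomial time for Euclidean $k$-means.*

*In (1) and (2) the running time is $k^{O(k\gamma^2/\epsilon)}$. In all cases the centers are averages of data points, and together they involve $O(k\gamma^2/\epsilon)$ points.*

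**Theorem 2.** *There is a constant $c>0$ such that the following holds for all $k\ge2$, $0<\epsilon\le c\gamma^2$ and $0\le\Lambda\le\gamma^2$. Suppose that on every input with $\mathrm{OPT}\le\Lambda$, with probability at least $2/3$, an adaptive randomized algorithm makes at most $Q$ evaluations and achieves cost at most $\mathrm{OPT}+\epsilon$. Then*
$$Q\ge c\,k^2\gamma^2(\Lambda+\epsilon)/\epsilon^2 .$$
*This holds even if $K(x,x)=\gamma^2$ for all $x$ and the centers may involve any number of points.*

Theorem 2 matches claim (1) for every bound on $\mathrm{OPT}$. With $\Lambda=\epsilon/\eta$ it matches claim (2) for $\eta\ge\epsilon/\gamma^2$. For smaller $\eta$, claim (1) is the better bound. With $\Lambda=0$ it shows that every finite approximation ratio requires $\Omega(k^2\gamma^2/\epsilon)$ evaluations, which matches claim (3) for constant $\eta$. The algorithm of Anand et al. (2026), with ratio approaching $3+\ln2$, gives $\alpha+\eta<3.7$.

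Claim (1) also has a statistical reading. Suppose $X$ consists of $n\ge k$ independent samples, and take $\epsilon=\gamma^2\sqrt{k/n}$. By uniform convergence (Appert and Catoni, 2021), the output has excess risk $\widetilde O(\gamma^2\sqrt{k/n})$, the minimax rate up to logarithms. It is found with $\widetilde O(nk)$ evaluations, about as many as $k$-means++ uses for initialization alone.

Claims (1) and (2) are optimal in kernel evaluations, but they are not polynomial time. This is unavoidable unless $\mathsf{NP}\subseteq\mathsf{BPP}$ (Awasthi et al., 2015). We do not optimize the logarithmic factors, and we do not settle the purely multiplicative case $\epsilon=0$.

Section 4 presents the algorithm, Section 5 proves Theorem 1, and Section 6 proves Theorem 2.

## 2 Related work

Mini-batch $k$-means is due to Sculley (2010). Its termination under early stopping was analyzed by Schwartzman (2023) and, for kernels, by Jourdan and Schwartzman (2024). Sublinear time constant or logarithmic approximations were studied by Czumaj and Sohler (2007) and Bachem et al. (2016), among others. The algorithm behind claim (3) is in this tradition. What is new there is mainly that its evaluation count is optimal.

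Biau et al. (2008) proved a dimension-free excess risk bound of $O(k/\sqrt n)$. This was improved to $\widetilde O(\sqrt{k/n})$ (Fefferman et al., 2016; Appert and Catoni, 2021).

Restricting the centers to the span of landmarks was studied by Chitta et al. (2011), Musco and Musco (2017) and Wang et al. (2019). The upper bounds closest to ours are those of Calandriello and Rosasco (2018) and Liu et al. (2020). The latter keep the rate $\widetilde O(\sqrt{k/n})$ with $\widetilde O(\sqrt{nk})$ landmarks, which is the $\widetilde O(k^2/\epsilon^3)$ bound above. Coresets for kernel $k$-means (Jiang et al., 2024) give multiplicative guarantees, but read every point.

The closest lower bound is the $\Omega(nk/\epsilon)$ bound of Fernandez et al. (2019), which applies to algorithms that label all points. Our proof combines their idea of hiding points in orthogonal blocks with biased pairs in the style of Bartlett et al. (1998).

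Telescoping over accuracies with shrinking sample sizes is the multilevel Monte Carlo method (Heinrich, 2001; Giles, 2008). We choose landmarks by adaptive sampling (Deshpande et al., 2006). Our covering bound composes two classical arguments: Maurey's sampling lemma (Pisier, 1981) and the perceptron cover (Zhang, 2002).

## 3 Preliminaries

We use the notation of Jourdan and Schwartzman (2024). A *batch* is a tuple of independent uniform samples from $X$. For a tuple $S\subseteq X$, let $cm(S)=\frac1{|S|}\sum_{x\in S}\phi(x)$. Let $f_x(\mathcal C)=\min_{c\in\mathcal C}\|\phi(x)-c\|^2$, and let $f_S(\mathcal C)$ be its average over $x\in S$. For any $g:X\to\mathbb R$ we write $g_S$ for its average over $S$.

Let $\mathcal K$ be the set of $k$-tuples of convex combinations of $X$. It contains an optimal solution. For an orthogonal projection $\Pi$, let $\Pi\mathcal C=(\Pi c)_{c\in\mathcal C}$. The *means* of a partition of a batch into $k$ parts are the points $cm(\cdot)$ of the parts. An empty part is represented by the first point of the batch. Running times count arithmetic operations.

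The next lemma is a standard fact going back to Inaba et al. (1994). We prove it in Appendix A.

**Lemma 3.** *Fix $\mathcal C\in\mathcal H^k$ and let $\gamma=1$. Partition a batch of size $b$ by nearest center in $\mathcal C$, using a fixed rule for ties, and let $\mathcal C'$ be the means. With probability at least $0.99$, $f_X(\mathcal C')\le f_X(\mathcal C)+400k/b$.*

**Normalization.** Dividing $K$ by $\gamma^2$, we assume that $\gamma=1$ and $\epsilon\le1$. It suffices to prove Theorem 1 with $O(\epsilon)$ and $O(\eta)$ in place of $\epsilon$ and $\eta$.

Biau et al. (2008) show that a batch $B$ of size $b$ satisfies $\mathbb E\sup_{\mathcal C}|f_B(\mathcal C)-f_X(\mathcal C)|=O(k/\sqrt b)$, where the supremum is over centers in the unit ball. We first replace $X$ by a batch of size $O(k^2/\epsilon^2)$. This uses no kernel evaluations, and with probability $0.99$ it changes all such costs by at most $\epsilon$. We may therefore assume that $\log n=O(\ell)$, where $\ell=\lceil\log_2(k/\epsilon)\rceil$.

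For a sufficiently large absolute constant $C_0$, set
$$\kappa=C_0k\ell^3,\qquad A=1600(\ln k+2).$$

## 4 Our algorithm

Algorithm 1 first finds rough centers and an estimate $L$ of the optimal cost. It then builds nested landmark sets $Z_0\subseteq\dots\subseteq Z_T$ of doubling size, together with batches $B_0,\dots,B_T$ of halving size. We take $\eta=0$ for claim (1).

---

**Algorithm 1: Multilevel mini-batch kernel $k$-means**

**Input:** dataset $X$, number of clusters $k$, parameters $\epsilon\in(0,1]$ and $\eta\in[0,1]$.

1. **Initialization.** Run $k$-means++ on a batch $S$ of size $\lceil\kappa/\epsilon\rceil$, and let $\mathcal A$ be the chosen points. Set
$$L=\min\{4,\ 2f_S(\mathcal A)+3\epsilon\},\quad \bar\epsilon=\max\{\epsilon,\ \eta L/A\},\quad T=\lfloor\log_2(L/\bar\epsilon)\rfloor,\quad \delta_t=2^{-t}L .$$
2. **Landmarks.** Let $s_t=\lceil\kappa/\delta_t\rceil$ and sample a batch of size $s_T$. Keep each of its points $y$ independently with probability equal to the squared distance from $\phi(y)$ to the span of $\phi(\mathcal A)$. Let $Z_t$ consist of $\mathcal A$ and the points kept among the first $s_t$. Let $\Pi_t$ be the projection onto the span of $\phi(Z_t)$.
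3. **Batches.** Let $R=20(T+1)$. For $t=0,\dots,T$, sample a batch $B_t$ of size $b_t=\lceil R^2\kappa\delta_t/\bar\epsilon^2\rceil$. Define
$$\widehat f(\mathcal C)=f_{B_0}(\Pi_0\mathcal C)+\sum_{t=1}^T\big(f_{B_t}(\Pi_t\mathcal C)-f_{B_t}(\Pi_{t-1}\mathcal C)\big).$$
4. **Search.** Sample a batch $Y$ of size $\lceil400k/\bar\epsilon\rceil$. Among the means of all partitions of $Y$ into $k$ parts, let $\widehat{\mathcal C}$ minimize $\widehat f$.
5. **Final update.** Sample a new batch $Y'$ of the same size, partition it by nearest center in $\Pi_T\widehat{\mathcal C}$, and return the means.

---

Note that $\bar\epsilon\le\delta_T<2\bar\epsilon$ and $0\le T\le\ell+1$.

**Algorithm implementation and runtime.** The projections need not be formed in feature space, because
$$\langle\phi(x),\Pi_t\phi(y)\rangle=K(x,Z_t)\,K(Z_t,Z_t)^{+}\,K(Z_t,y),$$
where $+$ denotes the pseudoinverse. Steps 3–5 therefore need only the diagonal entries of the sampled points, the blocks $B_t\times Z_t$, and the block $(Y\cup Y'\cup Z_T)\times Z_T$. Steps 1 and 2 use $O(k\kappa/\epsilon)$ evaluations.

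We show in Lemma 9 that $f_X(\mathcal A)\le L$. Given this, a sampled point is kept with probability at most $L$, so $\mathbb E|Z_t|\le k+s_tL=O(\kappa2^t)$. Since $b_t=O(R^2\kappa L2^{-t}/\bar\epsilon^2)$, every level uses $\widetilde O(k^2L/\bar\epsilon^2)$ evaluations in expectation.

Apply Markov's inequality to the sum over the levels and to $|Z_T|$, and recall that $2^T\le L/\bar\epsilon$ and $L\le4$. With probability $0.98$, the total number of evaluations is
$$\widetilde O\big(k^2/\epsilon+k^2L/\bar\epsilon^2\big).\tag{1}$$
Each value of $\widehat f$ takes $\mathrm{poly}(k/\epsilon)$ time to compute, and Step 4 tries $k^{O(k/\epsilon)}$ partitions.

## 5 Approximation guarantee

**Proof outline.** Two facts make the small batches sufficient.

First, projecting the centers onto the landmarks of level $t$ raises the costs of individual points by at most $\delta_t$ on average, counting only the increases. For a good solution the decreases must then be small as well, since no solution beats $\mathrm{OPT}$. So the $t$-th correction has mean absolute value $O(\delta_t)$.

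Second, costs of solutions in $\mathcal K$ can be described to accuracy $\zeta$ at every point using $\widetilde O(k/\zeta)$ bits. The usual bound for centers in the unit ball is $\widetilde O(k/\zeta^2)$. With the smaller bound, a correction $g$ has sampling error about $\sqrt{k|g|_X/b}$ on a batch of size $b$. So $b\approx k\delta_t/\epsilon^2$ is enough.

**Section preliminaries.** We use the following form of the matrix Chernoff bound.

**Theorem 4 (Tropp, 2012).** *Let $M_1,\dots,M_s$ be independent positive semidefinite $d\times d$ matrices with $\mathbb EM_i=I$ and $\|M_i\|\le\rho$. Then $\frac1s\sum_iM_i\succeq I/2$ with probability at least $1-de^{-s/(8\rho)}$.*

We start with the effect of the projections.

**Lemma 5.** *With probability at least $0.99$, for every $t\le T$ and every unit vector $v$ with $\Pi_tv=0$,*
$$\frac1n\sum_{x\in X}\langle\phi(x),v\rangle^2\le\delta_t/k .$$

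*Proof.* Condition on Step 1 and work in the span of $\phi(X)$, which has dimension at most $n$. Let $\psi(x)$ be the component of $\phi(x)$ orthogonal to $\phi(\mathcal A)$. Set $\Sigma=\frac1n\sum_x\psi(x)\psi(x)^\top$ and $\lambda=\delta_t/k\le2$.

Let $N_i$ be the projection onto $\psi(y)$ if the $i$-th sample $y$ is kept, and zero otherwise. A point is kept with probability $\|\psi(y)\|^2$, so $\mathbb EN_i=\Sigma$. The matrices
$$M_i=(\Sigma+\lambda I)^{-1/2}(N_i+\lambda I)(\Sigma+\lambda I)^{-1/2}$$
have mean $I$ and norm at most $3/\lambda$. By Theorem 4, except with probability $ne^{-\kappa/(24k)}$,
$$\frac1{s_t}\sum_{i\le s_t}N_i+\lambda I\succeq\frac12(\Sigma+\lambda I).$$
If $\Pi_tv=0$, then $N_iv=0$ for all $i\le s_t$, so $v^\top\Sigma v\le\lambda$. Also $\langle\phi(x),v\rangle=\langle\psi(x),v\rangle$. A union bound over $t$ completes the proof. ∎

**Lemma 6.** *Assume the conclusion of Lemma 5. Let $\Pi$ be an orthogonal projection whose range contains that of $\Pi_t$, possibly the identity. Then every $\mathcal C\in\mathcal H^k$ satisfies*
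$$\frac1n\sum_{x\in X}\big(f_x(\Pi_t\mathcal C)-f_x(\Pi\mathcal C)\big)_+\le\delta_t .$$

*Proof.* For the $j$-th center $c_j$, let $r_j=\Pi c_j-\Pi_tc_j$. Let $v_j=r_j/\|r_j\|$, or $v_j=0$ if $r_j=0$. Since $\Pi_tr_j=0$,
$$\|\phi(x)-\Pi_tc_j\|^2-\|\phi(x)-\Pi c_j\|^2=2\langle\phi(x),r_j\rangle-\|r_j\|^2\le\langle\phi(x),v_j\rangle^2 .$$
Hence $f_x(\Pi_t\mathcal C)-f_x(\Pi\mathcal C)\le\sum_{j=1}^k\langle\phi(x),v_j\rangle^2$. The right side is nonnegative, and by Lemma 5 its average is at most $\delta_t$. ∎

We turn to the sampling error. A *$\zeta$-cover* of a class of functions on $X$ is a set of functions such that every member of the class is within $\zeta$ of one of them at all points of $X$.

**Lemma 7.** *Fix an orthogonal projection $\Pi$ and $\zeta\in(0,1]$. The class $\{x\mapsto f_x(\Pi\mathcal C):\mathcal C\in\mathcal K\}$ has a $3\zeta$-cover of size $\exp(O(k\log(2n)/\zeta))$.*

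*Proof.* Let $c$ be a convex combination of $X$ and let $s=\lceil1/\zeta\rceil$. Draw $s$ points independently according to the coefficients of $c$. Their mean has expected squared distance at most $1/s$ from $c$. So some mean $v$ of $s$ data points satisfies $\|c-v\|^2\le\zeta$.

As long as there is a vector $w\in\{\pm\Pi\phi(x):x\in X\}$ with $\langle w,c-v\rangle>\zeta$, replace $v$ by $v+\zeta w$. Each step lowers $\|c-v\|^2$ by more than $2\zeta^2-\zeta^2=\zeta^2$. Therefore there are at most $s$ steps.

The final $v$ belongs to a fixed set of at most $n^s(2n+1)^s$ vectors, and $|\langle\Pi\phi(x),c-v\rangle|\le\zeta$ for all $x\in X$. Round $\|\Pi c\|^2\in[0,1]$ down to a multiple $q$ of $\zeta$. Then
$$\|\phi(x)\|^2-2\langle\Pi\phi(x),v\rangle+q$$
is within $3\zeta$ of $\|\phi(x)-\Pi c\|^2$ for every $x$. Do this for each of the $k$ centers and take the minimum. ∎

**Lemma 8.** *Let $\mathcal G$ be a class of functions $X\to[-4,4]$ that has a $\zeta$-cover of size at most $e^{h/\zeta}$ for every $\zeta\in(0,1]$, where $h\ge1$. Let $B$ be a batch of size $b\ge2$, let $\beta\in(0,1)$, and put $h'=h+\ln(b/\beta)$. With probability at least $1-\beta$, all $g\in\mathcal G$ satisfy*
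$$|g_B-g_X|\le O(\log b)\left(\sqrt{\frac{h'\,|g|_X}{b}}+\frac{h'}b\right).$$

*Proof.* Let $I=\lceil\log_2b\rceil$, and fix a $2^{-i}$-cover for each $i=0,\dots,I$. Given $g$, take its approximation in the $i$-th cover and replace all values of magnitude at most $2\cdot2^{-i}$ by zero. Call the result $g^{(i)}$. Then $|g^{(i)}-g|\le3\cdot2^{-i}$ everywhere, and $g^{(i)}(x)\ne0$ implies $|g(x)|>2^{-i}$.

Let $d^{(i)}=g^{(i)}-g^{(i-1)}$, where $g^{(-1)}=0$. We have $|d^{(i)}|\le9\cdot2^{-i}$. Moreover, $d^{(i)}$ vanishes unless $|g(x)|>2^{-i}$, which holds for at most a $2^i|g|_X$ fraction of $X$. Therefore
$$\big((d^{(i)})^2\big)_X\le81\cdot2^{-i}\,|g|_X .\tag{2}$$

As $g$ ranges over $\mathcal G$, there are at most $e^{2h2^i}$ different functions $d^{(i)}$. By Bernstein's inequality, each fixed one satisfies
$$\big|d^{(i)}_B-d^{(i)}_X\big|=O\left(\sqrt{\big((d^{(i)})^2\big)_X\,u/b}+2^{-i}u/b\right)$$
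with probability at least $1-2e^{-u}$. Take $u=2h2^i+\ln(2(I+1)/\beta)=O(2^ih')$, and apply a union bound over all these functions and all $i$. By (2), every $d^{(i)}$ has error $O(\sqrt{h'|g|_X/b}+h'/b)$. Sum over $i$ and use $|g-g^{(I)}|\le3/b$. ∎

We apply Lemma 8 to the functions $x\mapsto f_x(\Pi\mathcal C)$ and $x\mapsto f_x(\Pi\mathcal C)-f_x(\Pi'\mathcal C)$. Here $\mathcal C$ ranges over $\mathcal K$, and the projections are fixed before the batch is sampled. By Lemma 7 we can take $h=O(k\ell)$. All our batches have $b\le(\kappa/\epsilon)^5$. So for $C_0$ large enough, except with probability $1/(400\ell)$, every $g$ in such a class satisfies
$$|g_B-g_X|\le\sqrt{\kappa|g|_X/b}+\kappa/b .\tag{3}$$
We use (3) for $S$ and $B_0,\dots,B_T$. These are at most $4\ell$ batches, so all uses succeed with probability $0.99$.

**Lemma 9.** *If (3) holds for $S$ with $\Pi$ the identity, then $\mathrm{OPT}\le f_X(\mathcal A)\le L$. Moreover, $L\le A(\mathrm{OPT}+\epsilon)$ with probability at least $0.99$.*

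*Proof.* By (3), $f_X(\mathcal A)\le f_S(\mathcal A)+\sqrt{\epsilon f_X(\mathcal A)}+\epsilon$. This implies $f_X(\mathcal A)\le2f_S(\mathcal A)+3\epsilon$. Also $f_X(\mathcal A)\le4$.

The expected approximation ratio of $k$-means++ is at most $8(\ln k+2)$ (Arthur and Vassilvitskii, 2007). The expected optimal cost on $S$ is at most $\mathrm{OPT}$. The second statement follows from Markov's inequality. ∎

The next lemma is the main step. Define the *excess* of $\mathcal C$ as $E(\mathcal C)=f_X(\Pi_T\mathcal C)-\mathrm{OPT}\ge0$.

**Lemma 10.** *Assume the conclusion of Lemma 5 and all uses of (3). Then every $\mathcal C\in\mathcal K$ satisfies*
$$\big|\widehat f(\mathcal C)-f_X(\Pi_T\mathcal C)\big|\le\frac{E(\mathcal C)+\bar\epsilon}5 .$$

*Proof.* Write $E=E(\mathcal C)$ and $F_t=f_X(\Pi_t\mathcal C)$. By the definition of $\mathrm{OPT}$ and Lemma 6,
$$\mathrm{OPT}\le F_t\le F_T+\delta_t=\mathrm{OPT}+E+\delta_t .$$
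Let $g^0(x)=f_x(\Pi_0\mathcal C)$, and let $g^t(x)=f_x(\Pi_t\mathcal C)-f_x(\Pi_{t-1}\mathcal C)$ for $t\ge1$. Then $\widehat f(\mathcal C)=\sum_tg^t_{B_t}$ and $F_T=\sum_tg^t_X$.

We claim that $|g^t|_X\le E+5\delta_t$ for all $t$. For $t=0$ this follows from $\mathrm{OPT}\le L=\delta_0$. For $t\ge1$, the identity $|g|=g+2(-g)_+$ and Lemma 6 give
$$|g^t|_X\le F_t-F_{t-1}+2\delta_{t-1}\le E+5\delta_t .$$

By (3), the choice of $b_t$, and $\delta_t\ge\bar\epsilon$,
$$\big|g^t_{B_t}-g^t_X\big|\le\frac{\bar\epsilon}R\sqrt{\frac E{\delta_t}+5}+\frac{\bar\epsilon^2}{R^2\delta_t}\le\frac{\sqrt{\bar\epsilon E}+(\sqrt5+1)\bar\epsilon}{R}\le\frac{4(E+\bar\epsilon)}R .$$
Summing over the $T+1=R/20$ levels proves the lemma. ∎

**Putting everything together.** Apply Lemma 3 to an optimal solution and the batch $Y$. With probability $0.99$, one of the candidates $\mathcal C^\circ$ in Step 4 has $f_X(\mathcal C^\circ)\le\mathrm{OPT}+\bar\epsilon$. By Lemma 6, $E(\mathcal C^\circ)\le\bar\epsilon+\delta_T\le3\bar\epsilon$. Lemma 10 now gives
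$$\tfrac45E(\widehat{\mathcal C})-\tfrac15\bar\epsilon\ \le\ \widehat f(\widehat{\mathcal C})-\mathrm{OPT}\ \le\ \widehat f(\mathcal C^\circ)-\mathrm{OPT}\ \le\ 3\bar\epsilon+\tfrac45\bar\epsilon .$$
Hence $E(\widehat{\mathcal C})\le5\bar\epsilon$. By Lemma 3 applied to $Y'$, the output has cost at most $\mathrm{OPT}+6\bar\epsilon$. The failure probabilities of all the events used sum to less than $1/10$.

If $\eta=0$, then $\bar\epsilon=\epsilon$. By Lemma 9, the count (1) is $\widetilde O(k^2(\mathrm{OPT}+\epsilon)/\epsilon^2)$. This proves the first claim of Theorem 1.

If $\eta>0$, Lemma 9 gives $\bar\epsilon\le\epsilon+\eta(\mathrm{OPT}+\epsilon)$. Also $\bar\epsilon^2\ge\epsilon\eta L/A$, so the count (1) is $\widetilde O(k^2/(\eta\epsilon))$. This proves the second claim.

The third claim needs only one level, and we prove it in Appendix A.

## 6 Lower bound

In this section we prove Theorem 2. We again take $\gamma=1$. We first assume that $k=2r$ is even.

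**The hard instance.** Let $e_1,\dots,e_r,u_1,\dots,u_r$ be orthonormal and let $\sigma=1/10$. *Group* $i$ has three *atoms*, all of them unit vectors: a *core* $e_i$ and two *satellites*
$$a_i^{\pm}=\sqrt{1-\sigma^2}\,e_i\pm\sigma u_i .$$
The squared distance from the core to a satellite is some $d\in[\sigma^2,1.01\sigma^2]$. The squared distance between the satellites is $4\sigma^2$.

Fix $p\in(0,1/1000]$ and $\theta\in(0,1]$, and draw $z\in\{\pm1\}^r$ uniformly. Each data point independently picks a uniform group $i$. It then equals the core, the *heavy* satellite $a_i^{z_i}$ or the *light* satellite $a_i^{-z_i}$, with respective probabilities
$$p_0=1-p,\qquad p_1=p(1+\theta)/2,\qquad p_2=p(1-\theta)/2 .$$
The kernel is the inner product.

**Proof outline.** A good solution places a center at the heavy satellite of most groups. Recognizing that satellite takes about $1/\theta^2$ satellite samples per group, and hence $r/(\theta^2p)$ data points in all. Learning the atom of one data point takes about $r$ evaluations.

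Let $\mathrm{cost}_i(\mathcal C)$ be the expected cost of a point from group $i$. Two atoms of masses $q,q'$ at squared distance $D$ cost at least $Dqq'/(q+q')$ when they share a center, with equality at their mean. Define
$$W=\frac{dp_0p_2}{p_0+p_2},\qquad W'=\frac{dp_0p_1}{p_0+p_1},\qquad \lambda=\frac{W+W'}2,\qquad g=\frac{\sigma^2\theta p}{600}.$$
Two centers per group achieve $\mathrm{cost}_i\le W$: put one at the heavy satellite and one at the mean of the other two atoms. Since $W'-W\ge dp_0^2\theta p$, we have $W+g\le\lambda\le W'\le dp$.

Let $\mathcal C\in\mathcal K$. The *weight* of a center on an atom is its total coefficient on the data points equal to that atom. A center $c$ is *near* group $i$ if $\langle c,e_i\rangle>1/2$. A convex combination is near at most one group. Let $n_i$ be the number of centers near group $i$. Call the group *solved* if $n_i=2$ and $\mathrm{cost}_i(\mathcal C)<W+g$.

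**Lemma 11.** *Every group satisfies $\mathrm{cost}_i(\mathcal C)+\lambda(n_i-2)\ge W$. If the group is not solved, the left side is at least $W+g$. If it is solved, some center has weight at least $0.9$ on its heavy satellite, and every center has weight less than $0.7$ on its light satellite.*

*Proof.* If the core is at distance more than $0.3$ from $\mathcal C$, then $\mathrm{cost}_i>0.08>W+g+2\lambda$, and we are done. Otherwise all three atoms are within $0.41$ of a center. A center that is not near the group is at distance more than $0.49$ from each atom. So all three atoms are served by near centers, and $n_i\ge1$.

If $n_i\ge3$, the claim follows from $\lambda\ge W+g$.

If $n_i=1$, then $\mathrm{cost}_i$ is at least the variance of the group, which is $dp_0p+4\sigma^2p_1p_2$. On the other hand,
$$W+W'=dp_0p+dp_1p_2\Big(\frac{p_0}{1-p_1}+\frac{p_0}{1-p_2}\Big)\le dp_0p+2dp_1p_2 .$$
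Thus $\mathrm{cost}_i-\lambda\ge\lambda\ge W+g$.

If $n_i=2$, two of the atoms share a center. Let $H$ be the squared distance from the heavy satellite to $\mathcal C$. There are three cases.

- If the core and the heavy satellite share a center, then $\mathrm{cost}_i\ge W'\ge W+g$.
- If the core and the light satellite share a center, then $\mathrm{cost}_i\ge W+p_1H$.
- If the satellites share a center, then $\mathrm{cost}_i\ge4\sigma^2p_1p_2/p\ge1.5W$. Since also $\mathrm{cost}_i\ge p_1H$, we get $\mathrm{cost}_i\ge W+p_1H/3$.

This proves both inequalities.

Now suppose the group is solved. The cases above give $H<3g/p_1\le\sigma^2/100$. So one near center satisfies $z_i\langle c,u_i\rangle\ge0.9\sigma$, which forces weight at least $0.9$ on the heavy satellite. The squared distance from the core to $\mathcal C$ is at most $(W+g)/p_0\le\sigma^2/100$. So the other near center satisfies $|\langle c,u_i\rangle|\le0.1\sigma$.

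A center with weight at least $0.7$ on the light satellite would be near the group and satisfy $z_i\langle c,u_i\rangle\le-0.4\sigma$. It would be a third near center, which is impossible. ∎

**Lemma 12.** *Suppose an algorithm makes at most $Q$ evaluations and solves at least $0.65r$ groups in expectation. Then $Q\ge r^2/(200\theta^2p)$.*

*Proof.* We include the algorithm's random bits in its transcript, and we strengthen the oracle. On a query of two distinct points, the oracle says whether they are in the same group. If they are, it *reveals* the atoms of both. It also reveals every point that has taken part in at least $r/4$ queries. These answers determine the kernel values, because different groups are orthogonal and $K(x,x)=1$.

Let $x$ be an unrevealed point. Condition on the transcript, on $z$, and on the atoms of all other points. The only information about $x$ is that its group differs from the groups of its fewer than $r/4$ query partners. So its group is uniform over at least $3r/4$ values. Whichever group it is in, it is a satellite with probability $p$.

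It follows that a query involving an unrevealed point finds a common group with probability at most $4/(3r)$. At most $8Q/r$ points take part in $r/4$ queries. The expected number of revealed points is therefore at most $8Q/(3r)+8Q/r\le11Q/r$. The expected number of revealed satellites is at most $11pQ/r$.

Let $M_i$ be the conditional mean of $z_i$ given the transcript. The groups of the points, and the indicators of being a satellite, are independent of $z$. So the martingale $M_i$ moves only when the sign $s$ of a satellite in group $i$ is revealed. That sign has conditional probability $(1+\theta sM_i)/2$, and it changes $M_i$ by $\theta s(1-M_i^2)/(1+\theta sM_i)$. The conditional variance of this step is
$$\frac{\theta^2(1-M_i^2)^2}{1-\theta^2M_i^2}\le\theta^2,$$
understood as zero when $|M_i|=1$. At the end of the run we thus have $\sum_i\mathbb EM_i^2\le11\theta^2pQ/r$. By Cauchy–Schwarz, any guess of $z$ made from the transcript has in expectation at most
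$$\frac r2+\frac12\sum_i\mathbb E|M_i|\le\frac r2+\frac12\sqrt{11\theta^2pQ}\tag{4}$$
correct coordinates.

We now build a good guess. Guess $z_i$ to be the sign $s$ maximizing the largest weight that one center puts on *revealed* copies of $a_i^s$. Let $U_i$ be the weight on unrevealed satellites of group $i$, summed over all centers. By Lemma 11, the guess is correct whenever group $i$ is solved and $U_i\le0.1$.

The coefficients of the centers are determined by the transcript, and an unrevealed point is a satellite with probability $p$. Hence $\mathbb E\sum_iU_i\le kp\le0.003r$. In expectation, at most $0.03r$ groups have $U_i>0.1$, so at least $0.62r$ guesses are correct. Comparing with (4) gives $11\theta^2pQ\ge(0.24r)^2$, which proves the lemma. ∎

**Putting everything together.** Let $D_0=2.4\cdot10^7$, and set
$$p=\max\{\Lambda/1000,\ D_0\epsilon\},\qquad\theta=D_0\epsilon/p .$$
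For small enough $c$ we have $p\le1/1000$. With this choice, $g=400\epsilon$.

There are finitely many atoms. So for large $n$, with probability $0.99$, $f_X(\mathcal C)$ is within $\epsilon/2$ of $\frac1r\sum_i\mathrm{cost}_i(\mathcal C)$ for all centers in the unit ball. On this event the input satisfies $\mathrm{OPT}\le\Lambda$. Indeed, if $\theta=1$, then at most $k$ atoms occur and $\mathrm{OPT}=0$. Otherwise $\mathrm{OPT}\le W+\epsilon/2\le p\le\Lambda$.

Stop the algorithm after $Q$ evaluations, with an arbitrary output if it has not finished. With probability at least $2/3-0.01$, its output satisfies
$$\frac1r\sum_i\mathrm{cost}_i(\mathcal C)\le W+4\epsilon=W+g/100 .\tag{5}$$
Sum Lemma 11 over the groups and use $\sum_in_i\le2r$. Then (5) implies that at least $0.99r$ groups are solved. The expected number of solved groups is therefore at least $0.65r$, and Lemma 12 gives
$$Q\ge\frac{r^2}{200\theta^2p}=\frac{r^2p}{200D_0^2\epsilon^2}=\Omega\!\left(\frac{k^2(\Lambda+\epsilon)}{\epsilon^2}\right).$$

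For $k=2r+1$, append $n$ copies of a new orthogonal unit vector $e_0$, in positions known to the algorithm. A successful output has a center with $\langle c,e_0\rangle>1/2$, since otherwise its cost is at least $1/8$. That center is near no group, so again $\sum_in_i\le2r$. The contribution of the original points to the cost is halved, and (5) has enough slack to allow for this. The proof of Lemma 12 used only $k\le3r$. This completes the proof of Theorem 2. ∎

## A Omitted proofs

**Proof of Lemma 3.** Let $(X^j)$ be the partition of $X$ induced by $\mathcal C$. For each nonempty part, let $\pi_j=|X^j|/n$ and $\mu_j=cm(X^j)$. The mean of a part minimizes its cost, and moving the center from $\mu_j$ to $c'_j$ adds exactly $\pi_j\|c'_j-\mu_j\|^2$. Hence
$$f_X(\mathcal C')\le f_X(\mathcal C)+\sum_j\pi_j\|c_j'-\mu_j\|^2 .$$
Condition on the number $b_j$ of batch points in $X^j$. The expectation of $\|c'_j-\mu_j\|^2$ is at most $1/b_j$ if $b_j\ge1$, and at most $4$ if $b_j=0$. In both cases it is at most $4/(1+b_j)$.

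Since $b_j$ is binomial, $\mathbb E[1/(1+b_j)]\le1/(b\pi_j)$. The sum therefore has expectation at most $4k/b$, and Markov's inequality completes the proof. ∎

**Proof of the third claim of Theorem 1.** Since $\mathrm{OPT}\le1$, we may assume $\eta\ge\epsilon$. Run Steps 1 and 2, and sample one batch $B$ of size $\lceil\kappa/(\eta\epsilon)\rceil$. By (3), every $\mathcal C\in\mathcal K$ satisfies
$$|f_B(\Pi_T\mathcal C)-f_X(\Pi_T\mathcal C)|\le\tfrac\eta2f_X(\Pi_T\mathcal C)+2\epsilon .\tag{6}$$

Compute coordinates for the points $\Pi_T\phi(x)$, $x\in B$, and run the $\alpha$-approximation on them. If it is randomized, take the best of enough runs for it to succeed with probability $0.99$. Replace its centers by the means of their clusters. The result has the form $\Pi_T\widehat{\mathcal C}$ with $\widehat{\mathcal C}\in\mathcal K$.

For centers in the range of $\Pi_T$, the cost $f_B$ equals the projected cost plus a fixed nonnegative term. So $f_B(\Pi_T\widehat{\mathcal C})\le\alpha f_B(\Pi_T\mathcal C^*)$, where $\mathcal C^*\in\mathcal K$ is optimal for $X$. By Lemmas 6 and 9,
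$$f_X(\Pi_T\mathcal C^*)\le\mathrm{OPT}+2\bar\epsilon\le(1+2\eta)\mathrm{OPT}+4\epsilon .$$
Applying (6) to both solutions gives $f_X(\Pi_T\widehat{\mathcal C})\le(\alpha+O(\eta))\mathrm{OPT}+O(\epsilon)$. Step 5 adds at most $\bar\epsilon$.

Finally, $2^T\le A/\eta$, so $|Z_T|=\widetilde O(k/\eta)$ with probability $0.99$. The number of evaluations is dominated by the block $B\times Z_T$, and is $\widetilde O(k^2/(\eta^2\epsilon))$. Every step takes $\mathrm{poly}(k/\epsilon)$ time. ∎
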